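# Almost Optimal Linear Boosting of a Pair of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear combination of two classifiers is a line in the plane, and a line with the fewest training errors can be found exactly. We ask what is gained, in leave-one-out error, by allowing a few training errors more than the optimum. If the optimum is at most $k$ and $t$ extra errors are allowed, then the smallest achievable worst-case number of leave-one-out errors is $\Theta(k\log\log\cdots\log k)$, with $t+1$ logarithms, down to a floor of $\Theta(k)$. The constants are absolute and the size of the training set is unrestricted. Thus every extra training error buys one more logarithm, and $\log^*k-O(1)$ extra errors are necessary and sufficient for a bound linear in $k$. Our algorithm is randomized, and the lower bound holds for all randomized algorithms.

## 1 Introduction

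Two classification functions $g_1,g_2$ can be aggregated into the classifier $sign(v_0+v_1g_1+v_2g_2)$. If each input $\mathbf z$ is replaced by $\mathbf x=(g_1(\mathbf z),g_2(\mathbf z))$, then choosing the coefficients means choosing an oriented line in $\mathbb R^2$. Boyarshinov and Magdon-Ismail [1] compute an optimal line, together with its leave-one-out error, in $O(n^2\log n)$ time. Their analysis reveals a penalty for exact optimization: every point misclassified by *some* optimal line is a leave-one-out error [1, Lemma 3.2]. How much of this penalty disappears if one additional training error is allowed? What about $t$ of them?

We need some notation. A *data set* $\mathcal X$ is a finite sequence of points $\mathbf x_i\in\mathbb R^2$ with labels $y_i=\pm1$ and unit weights. We refer to points by their indices, and $\mathcal X^{(i)}$ is $\mathcal X$ with point $i$ removed. Put $\mathbf a_i=y_i(\mathbf x_i,1)$. A *classifier* is a vector $\theta\in\mathbb R^3$, and its set of errors is
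$$\mathcal Q(\theta)=\mathcal Q_{\mathcal X}(\theta)=\{i:\mathbf a_i^T\theta\le0\}.$$
Let $opt(\mathcal X)=\min_\theta|\mathcal Q(\theta)|$. Following [1], a *separator set* is a set of points whose deletion makes the data separable. It is *minimal* if no proper subset is a separator set.

**Definition 1.1** *A* booster *is a possibly randomized map $A$ from data sets to classifiers. It is* $t$-optimal *if $A(\mathcal Y)$ always makes at most $opt(\mathcal Y)+t$ errors on $\mathcal Y$. Its* leave-one-out count *is*
$$L_A(\mathcal X)=\sum_i\Pr\big[A(\mathcal X^{(i)})\text{ misclassifies } i\big].$$

The leave-one-out error is $L_A(\mathcal X)/|\mathcal X|$. The boosters of [1] are $0$-optimal.

**Our Contribution.** We determine the tradeoff between $t$ and $L_A$. Let $\lg x=\log_2\max(x,2)$, and let $\lg^{(j)}$ be its $j$-th iterate. The constants $C,c>0$ below are absolute.

**Theorem 1.2** *For every $t\ge0$ there is a $t$-optimal booster $A$ such that, for all $k\ge1$ and all $\mathcal X$ with $opt(\mathcal X)\le k$,*
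$$L_A(\mathcal X)\le C\,k\lg^{(t+1)}k .$$

**Theorem 1.3** *For every $t\ge0$, every $t$-optimal booster $A$ and every $k\ge1$, there is a data set $\mathcal X$ with $opt(\mathcal X)\le k$ and*
$$L_A(\mathcal X)\ge c\,k\lg^{(t+1)}k .$$

The case $t=0$ is essentially a Helly-type statement, and serves as our starting point. Our subject is $t\ge1$, where the booster has real freedom. One extra error lowers the worst case from $k\log k$ to $k\log\log k$, and a second lowers it to $k\log\log\log k$. No fixed number of extra errors gives $O(k)$. That bound is attainable exactly when $t\ge\log^*k-O(1)$, where $\log^*k$ is the number of logarithms needed to reduce $k$ to at most $1$.

**Interpreting the Bounds.** Both theorems concern worst-case data. In particular, Theorem 1.3 makes no claim about risk under independent sampling from a fixed distribution.

**Paper Outline.** After the related work, Section 2 develops the geometry of nearly optimal classifiers. Sections 3 and 4 prove the two theorems, and Section 5 lists some open questions.

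**Related Work.** For separable data, counting support vectors bounds the leave-one-out count of the maximum margin line by a constant [14]. For non-separable data, [1, Corollary 3.3] shows that exact optimization gives a count of at least $opt(\mathcal X)$. Kearns and Ron [6] study the leave-one-out error of training error minimizers on random samples.

Worst-case bounds in terms of $k$ are known for less constrained predictors. For a class of VC dimension $d$, Long [7] obtains $O(k+d)$; see also Qian and Xu [12]. Mathiasen, Qian and Zhivotovskiy [8] obtain $k+O(\sqrt{dk}+d)$. These predictors see the held-out input and need not return a member of the class. Theorem 1.3 shows that even $O(k)$ is impossible for a line that must stay within a constant of the training optimum.

On the geometric side, Chan [2] gives algorithms for separation with $k$ errors. The tolerant Helly theorem of Montejano and Oliveros [11], with a bound of Tuza [13], shows that $O(k^3)$ points suffice to certify $opt(\mathcal X)\ge k$.

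We borrow three general ideas. Choosing at random among nearly optimal solutions to gain stability is the idea of the exponential mechanism [10]. A random half-sample that misses the held-out point is used in [8]. The double count in Lemma 4.1 is a form of the sampling lemma [4]. We also use Helly's theorem and two standard facts.

**Fact 1.4 ([3, 9])** *For any multiset of $N$ lines and any $r\ge1$, the plane can be divided into $O(r^2)$ possibly unbounded triangles, each of whose interiors meets at most $N/r$ of the lines.*

**Fact 1.5 ([5])** *If $R$ contains each element of $S$ independently with probability $\frac12$, then $|R|$ differs from $|S|/2$ by more than $u$ with probability at most $2e^{-2u^2/|S|}$.*

## 2 Nearly Optimal Classifiers in 2 Dimensions

We first show that the error sets of good classifiers overlap heavily. Given a finite set $P$ of classifiers, call a point *private* to $\theta\in P$ if $\theta$ is the only member of $P$ that misclassifies it.

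**Lemma 2.1** *Let $P$ be a finite set of nonzero classifiers with at most $h$ errors each. Let $S(\theta)$ be the set of non-private errors of $\theta$, and let $r(\theta)=opt(\mathcal X\setminus S(\theta))$. Then $\sum_{\theta\in P}r(\theta)\le48h$.*

**Proof:** Take a generic linear form $f$ and rescale the classifiers by positive factors so that $f(\theta)=\pm1$. It suffices to bound the sum by $24h$ in each of these two affine planes. In such a plane, the classifiers that misclassify a given data point form a closed halfplane.

Consider the $m$ members of $P$ in this plane with $r(\theta)\ge1$. If $m\le1$ the sum is at most $h$, so let $m\ge2$. Each of the $m$ members has a private halfplane. They are therefore the vertices of a convex polygon (a segment if $m=2$), and every halfplane contains a cyclic interval of them.

Fix a vertex $\theta$. The halfplanes of $\mathcal X\setminus S(\theta)$ cover the plane $r(\theta)$ times. Applying Helly's theorem repeatedly, we extract at least $r(\theta)/3$ disjoint covers of at most three halfplanes each. In each cover, the halfplanes containing $\theta$ are private to $\theta$. The others, at most two, avoid $\theta$ and cover the remaining $m-1$ vertices. One of them must contain both a neighbor of $\theta$ and at least $(m-1)/2$ vertices. Charge the cover to that halfplane.

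At most $2hm/(m-1)\le4h$ halfplanes contain so many vertices. Each is charged at most twice, since a cyclic interval has at most two outside neighbors. Hence $\sum r(\theta)/3\le8h$. ■

**Lemma 2.2** *Suppose $h\ge1$, $s\ge0$ and $opt(\mathcal X)\ge h-s$.*

*(i) Any $m\ge1$ classifiers with at most $h$ errors each misclassify, in total, at most $48h(1+\ln m)+sm$ points.*

*(ii) The union of all minimal separator sets of size at most $h$ has $O(h(s+\lg h))$ points.*

**Proof:** We may assume $|\mathcal X|>h$, so the classifiers involved are nonzero.

(i) If $\theta$ has $p$ private errors, then $r(\theta)\ge(h-s)-(h-p)=p-s$. By Lemma 2.1, some classifier has at most $48h/m+s$ private errors. Remove it and use induction on $m$.

(ii) Every minimal separator set has the form $\mathcal Q(\theta)$. Cover the union by as few of these sets as possible. Each then has a private point, so $r(\theta)\ge1$ by minimality. Lemma 2.1 shows that there are at most $48h$ sets, and (i) applies. ■

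Next we show that few data points are misclassified by good classifiers on both sides of a plane.

**Lemma 2.3** *Let $|\mathcal X|>2h$, let $\mathcal N$ be the set of classifiers with at most $h$ errors, and let $\Pi$ be a plane through the origin. Say that $i$* straddles *$\Pi$ if each closed side of $\Pi$ contains a member of $\mathcal N$ that misclassifies $i$. The straddling points are covered by the error sets of at most eight members of $\mathcal N$.*

**Proof:** For each straddling $i$, choose such members $\theta_i,\theta_i'$ and a point $\phi_i\in\Pi$ on the segment joining them. Then $\mathbf a_i^T\phi_i\le0$. Also $\phi_i\ne0$, since otherwise $\mathcal Q(\theta_i)\cup\mathcal Q(\theta_i')=\mathcal X$.

The vectors $\phi_i$ lie in a plane, so at most four of them generate the same cone as all of them. For any straddling $i$, one of these generators $\phi_j$ has $\mathbf a_i^T\phi_j\le0$. Hence $\theta_j$ or $\theta_j'$ misclassifies $i$. ■

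An *arrangement* is a finite set of planes through the origin. Its *chambers* are the closed three-dimensional cones into which it divides $\mathbb R^3$. The *core* of a chamber is the set of data points misclassified by every classifier in it.

**Definition 2.4** *An arrangement is* $(g,\epsilon)$-fine *for a data set if every chamber containing a classifier with at most $(1+\epsilon)g$ errors has a core of size at least $(1-5\epsilon)g$.*

**Lemma 2.5** *There is an absolute constant $B$ such that, if $g>0$, $0<\epsilon\le\frac12$ and $opt(\mathcal X)\ge(1-\epsilon)g$, then $\mathcal X$ has a $(g,\epsilon)$-fine arrangement of at most $\epsilon^{-B}$ planes.*

**Proof:** Call a classifier good if it has at most $(1+\epsilon)g$ errors. Start with $H=\emptyset$. While some good classifier has more than $3\epsilon g$ errors outside $H$, add its errors to $H$. After $m\ge1$ steps, Lemma 2.2(i) gives
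$$3\epsilon gm\le72g(1+\ln m)+2\epsilon gm .$$
So the process stops with $m=O(\epsilon^{-2})$ and $|H|=O(g\epsilon^{-2})$.

In the plane $\theta_3=1$, apply Fact 1.4 to the lines $\mathbf a_i^T\theta=0$, $i\in H$. We obtain $O(\epsilon^{-6})$ triangles, each crossed by at most $\epsilon g$ lines. Take the planes through the origin spanned by their sides, together with $\theta_3=0$. By central symmetry, the interior of every chamber meets at most $\epsilon g$ of the planes of $H$.

If a chamber contains a good classifier, it contains one in its interior, because a small perturbation creates no new errors. This classifier has at least $(1-4\epsilon)g$ errors in $H$. All but at most $\epsilon g$ of them belong to the core. ■

## 3 A Booster with Small Leave-one-out Error

This section proves Theorem 1.2. The booster descends through finer and finer arrangements. If many sub-chambers are nearly best, it spends one training error to choose among them at random. Otherwise it takes a best one. In the first case, any particular chamber is unlikely to be chosen. In the second, only a few chambers can be chosen at all, whichever point was left out.

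Let $e_{\mathcal Y}(\Delta)$ be the fewest errors on $\mathcal Y$ of a classifier in the cone $\Delta$.

**Algorithm ($t$-optimal booster, input $\mathcal Y$).**

1. Let $\kappa=opt(\mathcal Y)$. Let $\tau$ be the largest $j\le t$ with $\lg^{(j+1)}\kappa\ge2$, or $0$ if there is none. Put $D_j=\lg^{(\tau+2-j)}\kappa$ for $1\le j\le\tau+1$, and $\epsilon_j=D_{j+1}^{-4}$ for $1\le j\le\tau$.
2. Draw a sample $R$ containing each point of $\mathcal Y$ independently with probability $\frac12$.
3. For $1\le j\le\tau$, choose a $(\kappa/2,\epsilon_j)$-fine arrangement for $R$ with at most $\epsilon_j^{-B}$ planes, or the empty arrangement if none exists. The choice depends only on $R$ and $\kappa$. Let $\mathcal H_j$ be the union of the first $j$ arrangements and the coordinate planes. Let $\mathcal H_0=\emptyset$ and $\Delta_0=\mathbb R^3$.
4. **For** $j=1,\dots,\tau$, consider the *children* of $\Delta_{j-1}$, that is, the chambers of $\mathcal H_j$ inside it.
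   - (a) If at least $D_{j+1}^2$ children $\Delta$ have $e_{\mathcal Y}(\Delta)\le e_{\mathcal Y}(\Delta_{j-1})+1$, let $\Delta_j$ be a uniformly random one of them.
   - (b) Otherwise let $\Delta_j$ be a child with $e_{\mathcal Y}(\Delta_j)=e_{\mathcal Y}(\Delta_{j-1})$.
5. Among the smallest error sets of classifiers in $\Delta_\tau$, let $Q$ be the lexicographically first. Output the shortest $\theta\in\Delta_\tau$ with $\mathbf a_l^T\theta\ge1$ for all $l\in\mathcal Y\setminus Q$.

Each round costs at most one error, so the booster is $t$-optimal. We have $D_1\le\max(4,\lg^{(t+1)}\kappa)$. For $1\le j\le\tau$ we have $D_{j+1}=2^{D_j}$ and $D_j\ge2^j$, and $\mathcal H_j$ has at most $D_{j+1}^{B'}$ planes and chambers, where $B'$ is an absolute constant.

Now fix $\mathcal X$ and write $k=opt(\mathcal X)$. Each $opt(\mathcal X^{(i)})$ equals $k-1$ or $k$. Fix one of these values $\kappa$, and put $s=\tau+1$ and $h=k+s$. We may assume $|\mathcal X|>2h$, as otherwise the theorem is immediate. Let $\mathcal N$ be the set of classifiers with at most $h$ errors on $\mathcal X$.

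Given $R\subseteq\mathcal X$, call $i$ *eligible* if $i\notin R$ and $opt(\mathcal X^{(i)})=\kappa$. For eligible $i$, let $p_i(R)$ be the probability that the run on $\mathcal X^{(i)}$ with sample $R$ misclassifies $i$. For other $i$, put $p_i(R)=0$. All these runs use the same arrangements, and their outputs lie in $\mathcal N$.

A random half of $\mathcal X$, conditioned on missing $i$, is a random half of $\mathcal X^{(i)}$. So the points with this value of $\kappa$ contribute
$$2\,\mathbb E_R\sum_ip_i(R)\tag{$*$}$$
to $L_A(\mathcal X)$, where $R$ is now a random half of $\mathcal X$.

For $1\le j\le\tau$, let $P_j\subseteq\mathcal N$ consist of the classifiers supplied by Lemma 2.3 for each plane of $\mathcal H_j$, and one member of $\mathcal N$ from each chamber that meets $\mathcal N$. Let $V_j$ be the union of their error sets. Let $V_0=\emptyset$, and let $V_{\tau+1}$ be the union of the minimal separator sets of $\mathcal X$ of size at most $h$. Lemma 2.2 gives
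$$|V_j|=O(hD_j),\qquad 1\le j\le\tau+1 .$$
If $j\le\tau$ and $i\notin V_j$, then $i$ straddles no plane of $\mathcal H_j$. The members of $\mathcal N$ that misclassify $i$, if there are any, therefore lie in the interior of a single chamber of $\mathcal H_j$. We call it the *home* of $i$.

**Lemma 3.1** *Apart from at most three points per chamber of $\mathcal H_\tau$, every $i$ with $p_i(R)>0$ lies in $V_\tau\cup V_{\tau+1}$.*

**Proof:** Let $i\notin V_\tau\cup V_{\tau+1}$. Suppose a run on $\mathcal X^{(i)}$ ends with chamber $\Delta$, set $Q$, and an output $\theta$ that misclassifies $i$. Then $\Delta$ is the home of $i$.

The separator set $Q\cup\{i\}$ contains a minimal one, which avoids $i$ because $i\notin V_{\tau+1}$. So some $\theta'$ is correct on all of $\mathcal X\setminus Q$. We may take $\theta'\in\Delta$. Indeed, if $\theta'\notin\Delta$, the segment from $\theta$ to $\theta'$ meets the boundary of $\Delta$ at a classifier whose errors lie in $Q\cup\{i\}$. That classifier is in $\mathcal N$ and is not interior to the home of $i$, so it is correct on $i$.

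Thus $Q$ is a smallest error set for $\mathcal X$ in $\Delta$. Every such set avoids $i$, since otherwise $Q$ would not be smallest for $\mathcal X^{(i)}$. All of them therefore compete in step 5, and $Q$ is the first of them. In particular, $Q$ depends on $\Delta$ but not on $i$.

Let $\theta^*$ be the unique shortest vector in $\Delta$ with $\mathbf a_l^T\theta^*\ge1$ for all $l\in\mathcal X\setminus Q$. Apply Helly's theorem to these constraints and the convex set $\{\phi\in\Delta:\|\phi\|<\|\theta^*\|\}$. It shows that at most three constraints determine $\theta^*$. Unless $i$ is one of them, the output is $\theta^*$, which is correct on $i$. ■

Hence $\sum_ip_i(R)=O(h\lg h)$ for every $R$. This settles the theorem for bounded $k$, so from now on $k$ exceeds a large absolute constant.

**Lemma 3.2** *With probability at least $1-1/k$ over $R$, for all $1\le j\le\tau$, every chamber of $\mathcal H_j$ that meets $\mathcal N$ has a core of size at least $(1-6\epsilon_j)k$ in $\mathcal X$.*

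**Proof:** Take an inclusion-minimal subset of $\mathcal X$ with optimum $k$. Each of its points belongs to one of its optimal separator sets, so it has $O(k\lg k)$ points by Lemma 2.2(ii). Let $\mathcal X_0$ be its union with $V_{\tau+1}$. Then $opt(\mathcal X_0)=k$ and $|\mathcal X_0|=O(k\lg k)$. Each $\theta\in\mathcal N$ has at most $s$ errors outside $\mathcal X_0$, because $\mathcal Q(\theta)$ contains a minimal separator set, which has size at least $k$.

There are $k^{O(1)}$ sets $\mathcal Q_{\mathcal X_0}(\theta)$. Form a family $\mathcal S$ from one $k$-element subset of each of them, and from all intersections of at most $(\lg k)^{B'}$ of them that have size at most $2k$. Then $\ln|\mathcal S|=(\lg k)^{O(1)}$. By Fact 1.5 and a union bound, with probability at least $1-1/k$,
$$\big||R\cap S|-|S|/2\big|\le k^{2/3}\quad\text{for all }S\in\mathcal S.$$

Assume this, and recall that $\epsilon_j\ge(\lg k)^{-4}$ and $s\le\lg k$. We have $opt(R)\ge k/2-k^{2/3}\ge(1-\epsilon_j)\kappa/2$, so by Lemma 2.5 step 3 finds a fine arrangement. Adding planes preserves fineness.

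Let $\Delta$ be a chamber of $\mathcal H_j$ containing some $\theta\in\mathcal N$, and let $T\subseteq\mathcal Q(\theta)$ be its core in $\mathcal X$. On $R$, the classifier $\theta$ has at most $h/2+k^{2/3}+s\le(1+\epsilon_j)\kappa/2$ errors. The cone $\Delta$ has at most $(\lg k)^{B'}$ generators, so $T\cap\mathcal X_0\in\mathcal S$. Therefore
$$(1-5\epsilon_j)\kappa/2\le|R\cap T|\le|T|/2+k^{2/3}+s,$$
which gives $|T|\ge(1-6\epsilon_j)k$. ■

**Lemma 3.3** *If $R$ is as in Lemma 3.2 and $1\le j\le\tau$, then $\sum_{i\in V_{j+1}\setminus V_j}p_i(R)=O(k/D_j)$.*

**Proof:** Such an $i$ is misclassified only if round $j$ selects its home in $\mathcal H_j$. Step 4(a) does so with probability at most $D_{j+1}^{-2}$. This contributes at most $|V_{j+1}|D_{j+1}^{-2}=O(k/D_{j+1})$.

Suppose step 4(b) selects a child $\Delta$ of $\Gamma$. Write $\mathcal Y=\mathcal X^{(i)}$. Every child $\Delta'$ with $e_{\mathcal X}(\Delta')\le e_{\mathcal X}(\Delta)$ satisfies
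$$e_{\mathcal Y}(\Delta')\le e_{\mathcal X}(\Delta)\le e_{\mathcal Y}(\Delta)+1=e_{\mathcal Y}(\Gamma)+1 .$$
So there are fewer than $D_{j+1}^2$ such children. This condition on $\Delta$ does not involve $i$, and fewer than $D_{j+1}^2$ children of $\Gamma$ satisfy it. Over all $i$, then, step 4(b) can select at most $D_j^{B'}D_{j+1}^2$ chambers.

We count the points of $V_{j+1}\setminus V_j$ with a given home $\Delta$. They lie outside the core $T$ of $\Delta$, because $T\subseteq V_j$. On $\mathcal X\setminus T$, the members of $\mathcal N\cap\Delta$ make at most $h'=h-|T|=O(\epsilon_jk)$ errors, and the optimum is at least $h'-s$.

If $j<\tau$, the points being counted are errors of members of $P_{j+1}\cap\Delta$, and $\ln|P_{j+1}|=O(D_{j+1})$. We apply Lemma 2.2(i) to $\mathcal X\setminus T$, where the term $sm$ is only polylogarithmic in $k$. If $j=\tau$, each point lies in a minimal separator set $\mathcal Q(\theta)$ with $\theta\in\mathcal N\cap\Delta$. Then $\mathcal Q(\theta)\setminus T$ is a minimal separator set of $\mathcal X\setminus T$, and we apply Lemma 2.2(ii).

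In both cases there are $O(\epsilon_jkD_{j+1})$ points. So step 4(b) contributes
$$O\big(D_j^{B'}D_{j+1}^2\cdot\epsilon_jkD_{j+1}\big)=O\big(kD_j^{B'}2^{-D_j}\big)=O(k/D_j).\qquad■$$

**Proof:** (Theorem 1.2.) Every point of $V_\tau\cup V_{\tau+1}$ lies in $V_1$ or in some $V_{j+1}\setminus V_j$ with $1\le j\le\tau$. For $R$ as in Lemma 3.2, Lemmas 3.1 and 3.3 give
$$\sum_ip_i(R)\le3(\lg k)^{B'}+|V_1|+\sum_{j=1}^\tau O(k2^{-j})=O(kD_1).$$
The remaining samples add $O(\lg k)$ to the expectation. Sum $(*)$ over the two values of $\kappa$, and note that $k\lg^{(t+1)}k$ is increasing in $k$. ■

## 4 The Lower Bound

We reduce Theorem 1.3 to finding a data set whose optimum is very sensitive to random deletions.

**Lemma 4.1** *Obtain $\mathcal X'$ from $\mathcal X$ by deleting each point independently with probability $p\in(0,1)$. If $opt(\mathcal X')<opt(\mathcal X)-t$ with probability at least $\gamma$, then every $t$-optimal booster has $\mathbb E\,L_A(\mathcal X')\ge\gamma(1-p)/p$.*

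**Proof:** Let $u_i$ be the probability that $A(\mathcal X'\setminus\{i\})$ misclassifies $i$. Then $\mathbb E\,L_A(\mathcal X')=(1-p)\sum_iu_i$. When the optimum drops by more than $t$, the classifier $A(\mathcal X')$ has fewer than $opt(\mathcal X)$ errors on $\mathcal X'$, so it misclassifies a deleted point. Hence $p\sum_iu_i\ge\gamma$. ■

We build the data set in an affine plane of classifiers, where data points are halfplanes. The halfplanes will come from the edges of polygons.

### 4.1 Many Edges Under Few Triangles

**Definition 4.2** *An $(m,w)$-layout, with $m\ge2$, consists of:*

- *a convex polygon $\Omega$, with disjoint closed segments called* slots *in the relative interiors of its sides;*
- *a list of* inner polygons, *each the convex hull of $m$ slots on distinct sides, with every slot used by exactly $w$ of them;*
- *a list of* cover triangles *whose vertices are vertices of $\Omega$, such that every point lies in at least as many cover triangles as inner polygons.*

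Lists may have repetitions. A side without slots is *free*. Our aim is to cover $q$ inner polygons by $O(q)$ triangles with $m$ of order $\log q$. We repeatedly double $m$ by attaching flat pockets to the sides of $\Omega$. Put $N_K=K^22^{K-1}$.

**Lemma 4.3** *Let $EF$ be a segment of the horizontal axis with $\nu\ge1$ disjoint slots in its interior, and let $K\ge1$ be an integer. There is a convex polygon $Z$ below the axis, with side $EF$ and with all other vertices below the slots, that carries $N_K$* teeth *for each slot $\sigma$ as follows.*

*(i) A tooth consists of a closed interval $I$ interior to $\sigma$, a non-vertical line $\lambda$, and two new slots on distinct lower sides of $Z$. The new slots lie on or above $\lambda$ and project into the interior of $I$. Between them is a free side of $Z$. All new slots are disjoint.*

*(ii) Define the* region *of a tooth as the set of points with abscissa in $I$ that lie on or above $\lambda$ and on or below the axis. There is a list of $4\nu N_K/K$ triangles, spanned by vertices of $Z$, such that every point of $Z$ lies in at least as many triangles as regions.*

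**Proof:** Start with a convex chain from $E$ to $F$ having one vertex below the midpoint of each slot. Give these vertices rank $K-1$. Each vertex has a *window*, an open interval of abscissae around it, initially the interior of its slot. We process the vertices in order of decreasing rank.

Let $v$ have rank $j\ge0$ and abscissa $x$. For small $\delta>0$, define a tooth as follows. Its interval is $[x-3\delta,x+3\delta]$, inside the window of $v$. Its slots are the two parts of the chain at horizontal distance between $\delta$ and $2\delta$ from $v$. Its line joins the chain points with abscissae $x\pm\delta$. These lines are parallel and pass at height $\mu\delta$ above $v$, for a fixed $\mu>0$.

Give $v$ exactly $K2^j$ teeth, with successive values of $\delta$ decreasing by a large factor $M$. The intersection of two of their regions lies above the line of the larger $\delta$, and within horizontal distance $3\delta/M$ of $v$. For large $M$, this compact set is strictly above the lines $Ev$ and $vF$. So $v$ has a neighborhood $U$ such that

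> every point in two regions of $v$ lies in the triangle $Ev'F$, for all $v'\in U$.

Choose an interval $W$ around $x$, inside the window, so small that the chain over $W$ avoids all slots and has its convex hull in $U$. Cut off $v$ by a segment joining two chain points over $W$. These points are the children of $v$. They receive rank $j-1$ and disjoint windows inside $W$.

Vertices of rank $-1$ are leaves, and the final chain bounds $Z$. Each original slot has $K\cdot K2^{K-1}=N_K$ teeth and $2^K$ leaves. The side joining two sibling leaves is free, which proves (i).

For (ii), take $K$ copies of the triangle $Ev'F$ for every leaf $v'$, and $K$ copies of a triangulation of $Z$. This makes $2K\nu2^K=4\nu N_K/K$ triangles.

Fix $z\in Z$. Two vertices have disjoint windows unless one descends from the other. So the vertices with a region containing $z$ lie on one path of descent. If each has only one such region, there are at most $K$ regions, and the triangulations suffice.

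Otherwise let $v$, of rank $j$, be the highest vertex with two such regions. The triangulations account for its ancestors. The vertex $v$ and its descendants supply at most $K(2^j+\dots+1)<K2^{j+1}$ regions containing $z$. All $2^{j+1}$ leaves below $v$ lie in its neighborhood $U$, so they supply $K2^{j+1}$ triangles containing $z$. ■

**Lemma 4.4** *Suppose an $(m,w)$-layout has $q$ inner polygons and $r$ cover triangles, and $N_K$ divides $w$. Then there is a $(2m,w/N_K)$-layout with $q$ inner polygons and $r+4qm/K$ cover triangles. Free sides remain free sides. The slots of each new inner polygon form $m$ consecutive pairs, each enclosing a new free side.*

**Proof:** For each side with slots, choose coordinates with that side on the axis and $\Omega$ above it. Attach the pocket $Z$ of Lemma 4.3, scaled vertically by a small factor $\zeta>0$. For small $\zeta$ the union $\Omega'$ is convex and retains all old and new vertices. Keep the old triangles, and add $w/N_K$ copies of each pocket's list. There are $qm/w$ old slots, so this adds $4qm/K$ triangles.

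Distribute the $w$ inner polygons at each old slot evenly among its teeth. Replace each inner polygon $P$ by the convex hull $P'$ of the $2m$ slots of its teeth. It remains to check the covering condition.

*Inside $\Omega$.* The polygon $P$ is cut out of $\Omega$ by $m$ halfplanes, one for each edge that is not a slot. As $\zeta\to0$, the slots of $P'$ tend to compact subsets of the relative interiors of the slots of $P$. These limits are strictly inside all $m$ halfplanes. So $P'\cap\Omega\subseteq P$ for small $\zeta$, and the old triangles suffice.

*Outside $\Omega$.* Let $z\in P'$ lie in a pocket, strictly below its axis. The slots of $P'$ in other pockets have positive height, bounded away from zero as $\zeta\to0$. So $P'$ has a tooth $(I,\lambda)$ in this pocket, and
$$z=(1-u)z_1+uz_2,\qquad u=O(\zeta),$$
where $z_1$ is in the hull of that tooth's slots and $z_2$ is in the hull of the other slots. For small $\zeta$, the abscissa of $z$ therefore lies in $I$. The scaled line $\lambda$ has height $O(\zeta)$ over $\Omega'$, so both $z_1$ and $z_2$ are on or above it. Thus $z$ is in the region of the tooth, and Lemma 4.3(ii) applies. ■

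**Lemma 4.5** *For every power of two $m\ge4$, there is an $(m,1)$-layout with $q\le2^{12m}$ inner polygons and at most $8q$ cover triangles.*

**Proof:** Write $m=2^{G+1}$. For $0\le g<G$ let $K_g=2^{g+1}(G-g)^2$, and put $q=\prod_gN_{K_g}$. Since $N_K\le4^K$ and $\sum_gK_g\le m\sum_{l\ge1}l^22^{-l}=6m$, we have $q\le2^{12m}$.

Start with a triangle $\Omega$ having one slot on each of two sides. Take $q$ copies of the hull of these slots as inner polygons, and $q$ copies of $\Omega$ as cover triangles. Apply Lemma 4.4 with $K_0,\dots,K_{G-1}$ in turn. Step $g$ adds $4q/(G-g)^2$ triangles, so the total is less than $8q$. ■

In this layout, shrink each inner polygon to the $m$-gon spanned by the midpoints of its slots. We call the result a *block of order $m$*. The untouched third side of the initial triangle is its *base*.

The $m/2$ edges of each inner polygon that come from the last teeth are *active*. Each active edge cuts off a free side other than the base. Choose one and call it the *port* of that edge. There are at most $qm/2\le2^{13m}$ ports.

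For any $b\ge2^{12m}$, we can repeat both lists equally often so that the block has between $b/2$ and $b$ inner polygons. This does not change the ports.

### 4.2 Nesting the Blocks

**Proof:** (Theorem 1.3.) If $\lg^{(t+1)}k<112$, take $2k$ points with independent uniformly random labels. The optimum is at most $k$, and the expected leave-one-out count is at least $k$. So assume $\lg^{(t+1)}k\ge112$.

*Parameters.* Let $m_0\ge4$ be the largest power of two with $28m_0\le\lg^{(t+1)}k$. Define
$$c_0=1,\qquad m_j=4^jc_jm_0,\qquad c_{j+1}=2^{13m_j}c_j,\qquad b_j=\frac{k}{34\cdot2^jc_j},\qquad\Lambda=\frac{km_0}{136}.$$
Then $m_{j+1}\le2^{14m_j}$, so $28m_{j+1}\le2^{28m_j}$. It follows that $k\ge2^{28m_t}$, and hence $b_j\ge2^{12m_j}$ for $0\le j\le t$.

A *level $j$ block* is a block of order $m_j$ with between $b_j/2$ and $b_j$ inner polygons. Counting repetitions, it has at least $b_jm_j/4=2^j\Lambda$ active edges.

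*The polygon.* Start with one level $0$ block. For each $j<t$, attach a level $j+1$ block by its base to every port of every level $j$ block.

To do so, take affine functions $f_0,f_1,f_2$ that are nonnegative on the new block. Let $f_0$ vanish there exactly on the base, and let $f_1$ and $f_2$ vanish exactly at its two respective endpoints. The projective map $(f_0,f_1,f_2)/(f_0+f_1+f_2)$ sends the block into a triangle and the base onto a side. Map this triangle affinely onto a sufficiently flat triangle erected outward on the port. The union stays convex and keeps all its vertices.

Call the final polygon $\Omega$. It contains at most $c_j$ blocks of level $j$. If there are $q$ inner polygons and $r$ cover triangles in total, then
$$k_0:=q+2r\le17\sum_jc_jb_j\le k .$$
The covering condition still holds. Cover triangles are spanned by vertices of $\Omega$, and each inner polygon has its vertices in the relative interiors of distinct sides of $\Omega$.

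*The data.* Erect a flat triangle on every side of $\Omega$ to obtain a convex polygon $\Omega^+$ that retains all the vertices of $\Omega$. Take the following closed halfplanes:

- for each edge of each inner polygon, the halfplane facing away from the polygon;
- for each edge of each cover triangle, the halfplane containing the triangle;
- for each side of $\Omega^+$, $k_0$ copies of the halfplane facing away from $\Omega^+$.

Every point $z$ of the plane lies in at least $k_0$ of these. This is clear outside $\Omega^+$, so let $z\in\Omega^+$. It cannot be strictly beyond two edges of a cover triangle, since their common vertex would then be interior to $\Omega^+$. So each cover triangle contributes $2$, plus $1$ if it contains $z$. Each inner polygon contributes at least $1$ unless it contains $z$. The covering condition now gives a total of at least $q+2r$.

For each port of a level $t$ block, choose a *witness*: a point interior to $\Omega^+$, outside $\Omega$, and very close to the midpoint of the port. It lies in exactly two halfplanes of each cover triangle. For each inner polygon, it lies in exactly one halfplane, that of the edge which cuts off the boundary arc containing the port. So a witness lies in exactly $k_0$ halfplanes.

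Write each halfplane as $\{z:\mathbf a^T(z,1)\le0\}$. A positive combination of the vectors $\mathbf a$ for the sides of $\Omega^+$ equals $(0,0,1)$. Hence every $\theta$ with $\theta_3\le0$ also has $\mathbf a^T\theta\le0$ for at least $k_0$ vectors. After a generic linear change of coordinates and positive rescaling, every vector has the form $y(\mathbf x,1)$. We obtain a data set $\mathcal X$ with $opt(\mathcal X)=k_0\le k$, in which every witness gives an optimal classifier.

*The deletions.* Delete each point independently with probability $1/\Lambda$. In the level $0$ block, look for an active edge whose data point was deleted. Move to the block attached to its port, and repeat through level $t$. Different blocks use different data points, so this search fails with probability at most $\sum_{j\ge0}e^{-2^j}<0.6$.

If the search succeeds, the witness at the last port lies beyond all $t+1$ selected edges. It therefore makes at most $k_0-t-1$ errors on the remaining data. By Lemma 4.1, some $\mathcal X'\subseteq\mathcal X$ has $L_A(\mathcal X')\ge0.4(\Lambda-1)$. Since $opt(\mathcal X')\le k$ and $m_0\ge\frac1{56}\lg^{(t+1)}k$, the theorem follows. ■

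## 5 Discussion

For linear boosting of a pair of classifiers with $t$ extra training errors, the optimal worst-case leave-one-out count is $\Theta(k\lg^{(t+1)}k)$, uniformly in $k$ and $t$. The two proofs mirror each other. The booster spends one error at each of a sequence of exponentially separated scales, and the construction places one block at each such scale.

Several questions remain. Our booster uses randomness, and we do not know whether a deterministic booster can match it for $t\ge1$. We have not optimized the running time, and it would be useful to attain the same guarantee within the $O(n^2\log n)$ time of [1]. Finally, Lemmas 2.1 and 2.3 rely on planarity, so the tradeoff for three or more classifiers needs further ideas.
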